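# THE PRICE OF SAFE ROUNDING IN MIXED-INTEGER SEMIDEFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A variable of a mixed-integer semidefinite program can safely be rounded in one direction if its coefficient matrix is semidefinite. We ask whether a model whose feasible binary points are closed upwards can always be rewritten, at polynomial cost, so that rounding up is safe. For linear constraints in the binary variables this costs nothing. For semidefinite constraints we show that it is impossible unless many variables are added. The digraphs on $\nu$ nodes that contain an $s$–$t$ path are the binary solutions of one linear matrix inequality of order $\nu^2$. If every point of the relaxation has to round up to such a digraph and at most $\nu^{1/120}$ additional variables are allowed, then the smallest possible order is $\nu^{\Theta(\log\nu)}$. For directed hypergraphs, the same conditions force order at least $2^{\nu^{1/240}}$ for large $\nu$. In both cases, polynomially many additional variables and linear inequalities suffice. The lower bounds hold for arbitrary real coefficients.

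## 1. Introduction

Mixed-integer semidefinite programs (MISDPs) can express combinatorial conditions with few variables and constraints, see Dür and Sotirov [9] for an overview. For instance, connectivity of an undirected graph takes one linear matrix inequality in the edge variables, but exponentially many linear inequalities, see Kaibel and Weltge [13]. A solver, however, also has to find feasible points of such a model.

The framework of Gally, Pfetsch, and Ulbrich [10, Section 8.3] contains a rounding heuristic for this purpose, see also Mars [18]. It transfers the rounding locks of Achterberg [1] to MISDPs. A variable with a semidefinite coefficient matrix has a direction in which it can be rounded safely, and the heuristic gives up if some fractional variable has no such direction. The semidefinite blocks of the truss and least squares models in [10] pass this test.

The test depends on the formulation and not only on the feasible set. Suppose that raising a binary variable never destroys feasibility, as is typical in network design. Can the model be rewritten, at polynomial cost, so that it passes the test? Can one at least achieve that rounding up always succeeds, whether or not the test recognizes this? For linear constraints in the binary variables, coefficient tightening achieves both without adding a row or a variable. The goal of this article is to show that both fail for semidefinite constraints, even if a small polynomial number of variables may be added.

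Section 3 introduces lock-free and roundable formulations. Section 4 describes the instances for our lower bounds, which are built from Nullstellensatz designs with bounded coefficients. In Section 5, we prove an inequality for quadratic forms on these instances, which Section 6 turns into a lower bound on the order of roundable formulations with few additional variables. Section 7 contains two applications. Directed reachability on $\nu$ nodes has a formulation of order $\nu^2$, while the best roundable formulation with at most $\nu^{1/120}$ additional variables has order $\nu^{\Theta(\log\nu)}$. For directed hypergraphs, the corresponding order is at least $2^{\nu^{1/240}}$ for large $\nu$.

The closest earlier results concern the monotone span programs of Karchmer and Wigderson [14]. A real monotone span program with target $v_0$ and vectors $v_j$ labeled by variables $x_{i(j)}$ yields the lock-free constraint $\sum_j x_{i(j)}v_jv_j^\top\succeq\varepsilon v_0v_0^\top$ for small $\varepsilon>0$. For this special case, Robere, Pitassi, Rossman, and Cook [21] proved bounds of the same type as ours, and Pitassi and Robere [19] derived them from Nullstellensatz degree. Jeffery [12] obtained a quasipolynomial bound for an approximate variant of span programs and a different function. In a span program, feasibility depends only on the range of a matrix. We have to treat arbitrary eigenvalue conditions, with indefinite coefficient matrices, additional variables, and no bound on the precision. To our knowledge, no superpolynomial bound was known for our two sets even in the lock-free case without additional variables, which corresponds to the positive spectrahedra of Arunachalam and Yao [2].

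Lower bounds for extended formulations [15, 16] or for monotone computation with linear programs [7, 23] cannot give these results, because both sets have compact lock-free linear formulations once enough variables are added.

## 2. Notation

We write $[n]=\{1,\dots,n\}$ and identify sets with their incidence vectors. Inequalities between vectors and the rounding $\lceil x\rceil$ are meant componentwise, and $e_i$ is a unit vector. The space of real symmetric matrices of order $r$ is $S_r$. For $Q\in S_r$, we write $Q=Q_+-Q_-$ with $Q_\pm\succeq0$ and $Q_+Q_-=0$. The Euclidean norm and the spectral norm are denoted by $\|\cdot\|$. For a matrix, $\|\cdot\|_p$ is the Schatten $p$-norm, so $\|\cdot\|_1$ is the trace norm.

All expectations refer to uniform distributions on finite sets. For $z\in\{\pm1\}^J$ and $S\subseteq J$, let $\chi_S(z)=\prod_{j\in S}z_j$. A real- or matrix-valued function $F$ on $\{\pm1\}^J$ has Fourier coefficients $\hat F(S)=\mathbb E[F\chi_S]$.

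## 3. Roundable Formulations

A set $X\subseteq\{0,1\}^J$ is *up-closed* if $x\in X$ and $x\le x'\in\{0,1\}^J$ imply $x'\in X$. A *formulation* of $X$ of *order* $r$ with $k$ *additional variables* is an affine map

$$M(x,u)=A_0+\sum_{j\in J}x_jA_j+\sum_{l=1}^k u_lB_l\in S_r$$

whose *relaxation*

$$R(M):=\{x\in[0,1]^J: M(x,u)\succeq0\text{ for some }u\in\mathbb R^k\}$$

satisfies $R(M)\cap\{0,1\}^J=X$. Several blocks and linear inequalities are merged into one block diagonal matrix, so $r$ is their total order. The formulation is *lock-free* if $A_j\succeq0$ for all $j\in J$. It is *roundable* if $\lceil x\rceil\in X$ for all $x\in R(M)$.

**Proposition 1.** *Let $X$ be up-closed.*

1. *Every lock-free formulation of $X$ is roundable.*
2. *A formulation $M$ of $X$ fails to be roundable if and only if there is $b\in\{0,1\}^J$ such that $b^\top x\ge1$ for all $x\in X$, but $b^\top x=0$ for some $x\in R(M)$.*
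3. *If $X$ is the set of binary solutions of $r$ linear inequalities in $x$, then it has a lock-free formulation by $r$ linear inequalities in $x$.*

*Proof.* (1) We have $M(\lceil x\rceil,u)\succeq M(x,u)$.

(2) If $x\in R(M)$ and $\lceil x\rceil\notin X$, take $b=\mathbf 1-\lceil x\rceil$. Conversely, $b^\top x=0$ implies $b^\top\lceil x\rceil=0$ and hence $\lceil x\rceil\notin X$.

(3) In each inequality $a^\top x\ge a_0$, substitute $1$ for every $x_j$ with $a_j<0$. The new inequality implies the old one on $[0,1]^J$. It is valid for $X$, because $X$ is up-closed. □

*Remark 1.*

1. Being lock-free is the test of [10], after complementing the variables that are to be rounded down. Being roundable is weaker, and it allows $u$ to be recomputed after rounding. By part (2), a formulation that is not roundable has an infinite integrality gap.
2. Integrality conditions on $u$ would not affect our lower bounds. If the relaxation of such a model contains $X$ and rounds up into $X$, then dropping these conditions gives a roundable formulation.

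## 4. Designs and Lifted Systems

A *constraint system* $\mathcal C$ on $z\in\{\pm1\}^n$ is a finite family of constraints $c$. Each has a scope $E_c\subseteq[n]$ with $1\le|E_c|\le3$ and a function $f_c:\{\pm1\}^{E_c}\to\{0,1\}$, which equals $1$ if $c$ is violated. We also regard $f_c$ as a function on $\{\pm1\}^n$. A *design of degree $d$* is a function $\psi:\{\pm1\}^n\to\mathbb R$ with

$$\hat\psi(\emptyset)=1,\qquad |\hat\psi(S)|\le3^{|S|}\ \ \forall S,\qquad \widehat{\psi f_c}(S)=0\ \ \forall c\in\mathcal C,\ |S|<d. \tag{1}$$

Apart from the growth condition, this is the usual certificate for a lower bound on Nullstellensatz degree, see Buss and Pitassi [4]. Deleting all Fourier coefficients with $|S|>d+2$ preserves (1). For $d\ge3$, we can therefore assume

$$\mathbb E\,\psi^2\le\sum_{j=0}^{d+2}(9n)^j\le(9n)^{2d}. \tag{2}$$

Following the pattern matrix approach of [19, 21], we replace every variable by $m$ copies. Define

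$$I:=\{(c,\alpha):c\in\mathcal C,\ \alpha\in[m]^{E_c}\},\qquad N:=|I|,\qquad \Omega:=\{\pm1\}^{[n]\times[m]}.$$

An index $(c,\alpha)$ stands for the constraint $c$ applied to the copies chosen by $\alpha$. A *selection* $a\in[m]^n$ chooses one copy of every variable. It determines the set $I(a):=\{(c,a_{E_c}):c\in\mathcal C\}$, whose incidence vector is denoted by $x^a$. An assignment $\beta\in\Omega$ determines the vector $y(\beta)\in\{0,1\}^I$ of satisfied constraints,

$$y_{(c,\alpha)}(\beta):=1-f_c\big((\beta_{l,\alpha_l})_{l\in E_c}\big).$$

In the application to reachability, $x^a$ will be a path, and $y(\beta)$ will consist of the arcs that do not leave a given set of nodes.

## 5. Quadratic Forms on Lifted Systems

Let $\xi:\Omega\to\mathbb R^D$ and $\Sigma=\mathbb E\,\xi\xi^\top$. For $Q\in S_D$, define

$$\|Q\|_\xi:=\Big\|\tfrac1{|\Omega|}\big(\xi_\beta^\top Q\,\xi_{\beta'}\big)_{\beta,\beta'\in\Omega}\Big\|_1=\|\Sigma^{1/2}Q\Sigma^{1/2}\|_1 .$$

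The first matrix has trace $\mathbb E\,\xi^\top Q\xi$, so $|\mathbb E\,\xi^\top Q\xi|\le\|Q\|_\xi$. For $y:\Omega\to\{0,1\}$, passing to a principal submatrix shows $\|Q\|_{y\xi}\le\|Q\|_\xi$.

We call $\xi$ *$b$-flat* if $\xi_\beta\xi_\beta^\top\preceq b\,\Sigma$ for all $\beta$. Linear images of $b$-flat maps are $b$-flat. Flatness can be achieved by scaling. This is the reweighting lemma of Cohen et al. [5], for which we include a proof.

**Lemma 1.** *For every $\xi:\Omega\to\mathbb R^D$ there is $\lambda:\Omega\to[0,1]$, equal to $1$ on at least half of $\Omega$, such that $\lambda\xi$ is $2D$-flat.*

*Proof.* Let $\varepsilon>0$ and $\Sigma_w=\mathbb E\,w\xi\xi^\top$. Among all $w\in[0,1]^\Omega$ with

$$w_\beta\,\xi_\beta^\top(\Sigma_w+\varepsilon\,\mathrm{Id})^{-1}\xi_\beta\le2D\qquad\forall\beta\in\Omega,$$

choose one with maximal $\sum_\beta w_\beta$. Increasing $w_\beta$ does not increase the left-hand sides of the other constraints. Thus, the constraint for $\beta$ is tight whenever $w_\beta<1$. The left-hand sides have average $\operatorname{Tr}(\Sigma_w(\Sigma_w+\varepsilon\,\mathrm{Id})^{-1})\le D$, so at least half of the $w_\beta$ equal $1$. The constraints are equivalent to $w_\beta\xi_\beta\xi_\beta^\top\preceq2D(\Sigma_w+\varepsilon\,\mathrm{Id})$. Take an accumulation point $w$ for $\varepsilon\to0$ and set $\lambda=\sqrt w$. □

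We also need hypercontractivity for matrix-valued functions.

**Proposition 2** (Ben-Aroya, Regev, and de Wolf [3, Theorem 1])**.** *For every function $\Phi$ from $\{\pm1\}^J$ to square matrices and every $1<p\le2$,*

$$\sum_{W\subseteq J}(p-1)^{|W|}\,\|\hat\Phi(W)\|_p^2\le\big(\mathbb E\,\|\Phi\|_p^p\big)^{2/p}.$$

The next result is the main step. It shows that, in small dimension, a form which is nonpositive on the subspaces belonging to selections has an average that is negative by a fixed fraction of its norm. Since this estimate is relative, no assumption on the size of the coefficients will be needed.

**Proposition 3.** *Let $\mathcal C$ have a design of degree $d$, where $20\le d\le n$. Let $m\ge(10n)^6$ and $2\le D\le m^{d/10}$. Let $\xi$ be a $2D$-flat map from $\Omega$ to a space of dimension at most $D$, and let $K_i$, $i\in I$, be subspaces with $\xi_\beta\in K_i$ whenever $y_i(\beta)=1$. If the symmetric matrix $Q$ is negative semidefinite on*

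$$L_a:=\bigcap_{i\in I(a)}K_i$$

*for at least half of all selections $a$, then*

$$\|Q\|_\xi\le-2\,\mathbb E\,\xi^\top Q\xi. \tag{3}$$

*Proof.* Both sides of (3) depend only on the numbers $\xi_\beta^\top Q\xi_{\beta'}$, and we may assume that these are not all zero. We restrict to the span of the $\xi_\beta$, choose coordinates with $\Sigma=\mathrm{Id}$, and scale to $\|Q\|_1=1$. Then (3) reads $\operatorname{Tr}Q\le-\frac12$, which is equivalent to $\operatorname{Tr}Q_+\le\frac14$.

Let $\zeta=(Q_++Q_-)^{1/2}\xi$. Then $\mathbb E\|\zeta\|^2=1$, and $\|\zeta_\beta\|^2\le2D$ by flatness. Let $\Pi_\pm$ be the orthogonal projections onto the ranges of $Q_\pm$.

Call $a$ *good* if $Q$ is negative semidefinite on $L_a$. In this case, $\|Q_+^{1/2}w\|\le\|Q_-^{1/2}w\|$ for all $w\in L_a$. Hence there is a matrix $F_a$ with $\|F_a\|\le1$ such that $G_a:=Q_+^{1/2}-F_aQ_-^{1/2}$ vanishes on $L_a$. Define a function on $\Omega$ by

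$$V_a:=\xi^\top Q_+^{1/2}G_a\,\xi=\zeta^\top H_a\zeta,\qquad H_a:=\Pi_+-\Pi_+F_a\Pi_-.$$

For all other $a$, let $G_a$, $H_a$, and $V_a$ be zero. Then $\|H_a\|\le2$ and $|V_a|\le4D$. Since $Q_-^{1/2}Q_+^{1/2}=0$, we have $\mathbb E_\beta V_a=\operatorname{Tr}Q_+$ for good $a$. Thus,

$$\mathbb E_{a,\beta}\,V_a\ge\tfrac12\operatorname{Tr}Q_+. \tag{4}$$

Let $z^a=(\beta_{l,a_l})_{l\in[n]}$, let $\psi$ be a design satisfying (2), and set $\Psi:=\mathbb E_{a,\beta}[\psi(z^a)V_a]$. We show that $\Psi$ is close both to zero and to the left-hand side of (4).

*First estimate.* This is a quantitative form of the rank argument in [19, 20, 21]. The rows of $G_a$ lie in $L_a^\perp=\sum_{i\in I(a)}K_i^\perp$. Hence $G_a=\sum_{c\in\mathcal C}G_{a,c}$, where $G_{a,c}$ vanishes on $K_{(c,a_{E_c})}$. The function $U_{a,c}=\xi^\top Q_+^{1/2}G_{a,c}\,\xi$ is zero wherever $f_c(z^a)=0$, so

$$V_a=\sum_{c\in\mathcal C}f_c(z^a)\,U_{a,c}.$$

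All $U_{a,c}$ belong to the space $\mathcal U$ of quadratic forms in $\xi$, which has dimension at most $D^2$. Let $\mathcal W\subseteq L^2(\Omega)$ be spanned by the functions $U\cdot\prod_{l\in S}\beta_{l,\alpha_l}$ with $U\in\mathcal U$, $|S|\le n-d$, and $\alpha\in[m]^S$. Then

$$\dim\mathcal W\le D^2\sum_{j\ge d}\binom nj m^{n-j}\le2D^2m^n(n/m)^d.$$

By (1), the function $\chi_{[n]}\psi f_c$ has Fourier degree at most $n-d$. With $\phi_a:=\chi_{[n]}(z^a)$, it follows that $h_a:=\phi_a\,\psi(z^a)V_a$ lies in $\mathcal W$ for every $a$.

Let $P$ be the orthogonal projection onto $\mathcal W$. The $m^n$ functions $\phi_a$ are orthonormal, so $\sum_a\|P\phi_a\|_{L^2}^2\le\dim\mathcal W$. Moreover, $\|h_a\|_{L^2}\le4D(9n)^d$ by (2), and

$$\Psi=\mathbb E_a\langle\phi_a,h_a\rangle=\mathbb E_a\langle P\phi_a,h_a\rangle.$$

The Cauchy–Schwarz inequality, together with $81n^3\le m^{1/2}$ and $D^2\le m^{d/5}$, gives

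$$|\Psi|\le6D^2\Big(\frac{81n^3}{m}\Big)^{d/2}\le6\,m^{-d/20}\le\frac1{16}. \tag{5}$$

*Second estimate.* Let $\Phi=\zeta\zeta^\top$, $\eta=\ln(2D)>1$, and $p=1+1/\eta$. Then

$$\mathbb E\|\Phi\|_p^p=\mathbb E\|\zeta\|^{2p}\le(2D)^{p-1}=e.$$

Every matrix $Y$ of order at most $D$ satisfies $\|Y\|_1\le D^{1-1/p}\|Y\|_p\le e\|Y\|_p$. Proposition 2 therefore yields

$$\sum_{W\subseteq[n]\times[m]}\eta^{-|W|}\|\hat\Phi(W)\|_1^2\le e^4. \tag{6}$$

For $\alpha\in[m]^S$, let $W_\alpha=\{(l,\alpha_l):l\in S\}$. Expanding $\psi$ gives

$$\mathbb E_\beta[\psi(z^a)V_a]=\sum_{S\subseteq[n]}\hat\psi(S)\operatorname{Tr}\big(H_a\hat\Phi(W_{a_S})\big),$$

and the term for $S=\emptyset$ is $\mathbb E_\beta V_a$. By (1), (6), and the Cauchy–Schwarz inequality,

$$|\Psi-\mathbb E_{a,\beta}V_a|\le2\sum_{S\ne\emptyset}\ \sum_{\alpha\in[m]^S}\Big(\frac3m\Big)^{|S|}\|\hat\Phi(W_\alpha)\|_1\le2e^2\Big(\big(1+\tfrac{9\eta}m\big)^n-1\Big)^{1/2}.$$

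We have $\eta\le n\ln m\le6nm^{1/6}$, $n^2\le m^{1/3}/100$, and $m\ge200^6$. Hence $9n\eta/m\le m^{-1/2}\le10^{-6}$, and the last expression is less than $\frac1{16}$. Together with (4) and (5), this shows $\frac12\operatorname{Tr}Q_+\le\frac18$. □

To handle additional variables, we need a version for several selections at once.

**Corollary 1.** *Let $\mathcal C$ have a design of degree $d$, where $20\le d\le n$. Let $m=T\mu$ for integers $T\ge1$ and $\mu\ge(10nT)^6$, and let $2\le D\le\mu^{d/10}$. Let $\xi$ and $K_i$ be as in Proposition 3. If $Q$ is negative semidefinite on $L_{a^1}\cap\dots\cap L_{a^T}$ for at least three quarters of all tuples $(a^1,\dots,a^T)$ of selections, then (3) holds.*

*Proof.* Call a tuple *disjoint* if $a^1_l,\dots,a^T_l$ are distinct for every $l$. The fraction of other tuples is at most $n\binom T2/m\le\frac12$. Thus, the condition on $Q$ holds for at least half of the disjoint tuples.

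A uniform disjoint tuple is obtained by choosing independent uniform bijections $\sigma_l:[T]\times[\mu]\to[m]$ and a uniform $\tilde a\in[\mu]^{[n]\times[T]}$, and setting $a^j_l=\sigma_l(j,\tilde a_{l,j})$. We can therefore fix the $\sigma_l$ so that the condition holds for at least half of all $\tilde a$.

Now consider $T$ disjoint copies of $\mathcal C$. This system has $nT$ variables, and the product of $T$ copies of $\psi$ is a design of degree $d$ for it. Lift it with $\mu$ copies per variable. The $\sigma_l$ identify its assignments with $\Omega$ and its indices with a subset of $I$, and they preserve the functions $y_i$. Under this identification, $L_{\tilde a}=L_{a^1}\cap\dots\cap L_{a^T}$. Hence Proposition 3 applies. □

## 6. The Lifting Theorem

We remove the additional variables by means of centerpoints. For a finite family $(u_a)_{a\in\mathcal A}$ in $\mathbb R^k$, let $\operatorname{cen}((u_a)_a)$ be the intersection of the sets $\operatorname{conv}\{u_a:a\in\mathcal B\}$ over all $\mathcal B\subseteq\mathcal A$ with $|\mathcal B|>\frac k{k+1}|\mathcal A|$. Any $k+1$ of these index sets have a common element, so the intersection is nonempty by Helly's theorem. It is convex, commutes with translations, and has a closed graph as a function of the family. The following is a standard $\varepsilon$-net estimate, compare Haussler and Welzl [11].

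**Lemma 2.** *Let $0\in\operatorname{cen}((u_a)_a)$ and $T=6(k+1)^3$. If $a^1,\dots,a^T\in\mathcal A$ are independent and uniform, then $0\in\operatorname{conv}\{u_{a^1},\dots,u_{a^T}\}$ with probability at least $\frac34$.*

*Proof.* Let $\kappa=k+1$. Suppose that the convex hull misses $0$, and let $q$ be its point of smallest norm. By Carathéodory's theorem, $q$ is also the point of smallest norm in the convex hull of some $\kappa$ of the samples. All other samples lie in the open halfspace $\{u:q^\top u>0\}$. Since $0\in\operatorname{cen}((u_a)_a)$, this halfspace contains at most a fraction $1-1/\kappa$ of the family. A union bound over the $\kappa$ samples and $\ln T\le3\kappa$ bound the probability of failure by

$$\binom T\kappa\Big(1-\frac1\kappa\Big)^{T-\kappa}\le T^\kappa e^{1-T/\kappa}\le e^{1-3\kappa^2}<\frac14.\qquad\square$$

**Theorem 1.** *Let $\mathcal C$ have a design of degree $d$, where $20\le d\le n$. Let $k\ge0$, $T=6(k+1)^3$, $\mu=(10nT)^6$, $m=T\mu$, and $\tau=7N$. Let $M:\mathbb R^I\times\mathbb R^k\to S_r$ be affine, and let $\mathcal K=\{x:M(x,u)\succeq0\text{ for some }u\}$. Assume that*

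1. *$x^a\in\mathcal K$ and $x^a+\tau e_i\in\mathcal K$ for all selections $a$ and all $i\in I$,*
2. *there are no $x\in\mathcal K$ and $\beta\in\Omega$ with $0\le x\le\tau y(\beta)$.*

*Then $r>\mu^{d/20}/(N+1)$.*

*Proof.* Suppose that $D:=(N+1)^2r^2\le\mu^{d/10}$. Let $I_0=I\cup\{0\}$, with $e_0:=0$ and $y_0:\equiv1$.

*Step 1: Removing the additional variables.* For every selection $a$ and $i\in I_0$, choose $u_{a,i}$ with $M(x^a+\tau e_i,u_{a,i})\succeq0$. Let $\rho$ bound the norms of these vectors. For $\gamma\in(\mathbb R^k)^{I_0}$, define

$$\Gamma(\gamma):=\prod_{i\in I_0}\operatorname{cen}\Big(\Big(u_{a,i}-\frac1\tau\sum_{j\in I(a)}(\gamma_j-\gamma_0)\Big)_a\Big).$$

If all $\|\gamma_j\|\le2\rho$, then the points in this expression have norm at most $\rho+4\rho N/\tau\le2\rho$. By Kakutani's fixed point theorem, there is $\gamma\in\Gamma(\gamma)$.

Let $\theta:\mathbb R^I\to\mathbb R^k$ be the affine map with $\theta(\tau e_i)=\gamma_i$ for all $i\in I_0$. Then

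$$\theta(x^a+\tau e_i)=\gamma_i+\frac1\tau\sum_{j\in I(a)}(\gamma_j-\gamma_0),$$

and thus $0\in\operatorname{cen}\big((u_{a,i}-\theta(x^a+\tau e_i))_a\big)$ for every $i\in I_0$. Set $M'(x):=M(x,\theta(x))$.

Fix $i\in I_0$. By Lemma 2, for at least three quarters of all tuples $(a^1,\dots,a^T)$ there are convex multipliers $\lambda_h$ such that $x=\sum_h\lambda_hx^{a^h}$ satisfies $\theta(x+\tau e_i)=\sum_h\lambda_hu_{a^h,i}$. Since $M$ is affine, we obtain for these tuples

$$M'(x+\tau e_i)\succeq0\quad\text{for some }x\in[0,1]^I\text{ supported on }I(a^1)\cup\dots\cup I(a^T). \tag{7}$$

*Step 2: Certificates of infeasibility.* By assumption (2), the smallest eigenvalue of $M'(x)$ is negative on the compact box $0\le x\le\tau y(\beta)$. The minimax theorem yields $Z_\beta\succeq0$ with $\operatorname{Tr}(Z_\beta M'(x))<0$ on the whole box. Replace $M'$ by the direct sum of $r$ copies of itself, which preserves (7), and let $v_\beta\in\mathbb R^{r^2}$ consist of the columns of $Z_\beta^{1/2}$. Write $M'(x)=M_0+\sum_{j\in I}x_jA_j$ and $M_i=M'(\tau e_i)$. Then $v_\beta^\top M_iv_\beta<0$ whenever $y_i(\beta)=1$.

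By Lemma 1, we can scale the $v_\beta$ so that the map $(y_iy_jv)_{i,j\in I_0}$, which has dimension $D$, is $2D$-flat. At least half of the $v_\beta$ are unchanged, so

$$\mathbb E\,v^\top M_0v<0,\qquad \mathbb E\,y_i\,v^\top M_iv\le0\quad\forall i\in I. \tag{8}$$

*Step 3: Bounding the coefficient matrices.* For $j\in I$, let $\omega_j=\|A_j\|_{y_jv}$, and let $\omega=\sum_{j\in I}\omega_j$. We claim that

$$\|M_i\|_{y_iv}\le3\omega\qquad\forall i\in I_0. \tag{9}$$

Let $\varepsilon>0$. For $\delta>0$ and $\Sigma_j=\mathbb E\,y_jvv^\top+\delta\,\mathrm{Id}$, define

$$P_j:=\Sigma_j^{-1/2}\big(\Sigma_j^{1/2}A_j\Sigma_j^{1/2}\big)_+\Sigma_j^{-1/2}.$$

Then $P_j\succeq0$, $P_j\succeq A_j$, and $\mathbb E\,y_jv^\top P_jv\le\|\Sigma_j^{1/2}A_j\Sigma_j^{1/2}\|_1$. We choose $\delta$ so small that $\sum_j\mathbb E\,y_jv^\top P_jv\le\omega+\varepsilon$.

Fix $i\in I_0$ and consider the $2D$-flat map $\xi=(y_iy_jv)_{j\in I_0}$. For block vectors $w=(w_j)_{j\in I_0}$, define

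$$K_j:=\{w:w_j=w_0\},\qquad w^\top Qw:=-w_0^\top M_iw_0-\sum_{j\in I}w_j^\top P_jw_j.$$

If $y_j(\beta)=1$, then $\xi_\beta\in K_j$. Let a tuple and a point $x$ be as in (7), and let $w\in L_{a^1}\cap\dots\cap L_{a^T}$. We have $w_j=w_0$ on the support of $x$, and $P_j\succeq x_jA_j$ for all $j$. Therefore,

$$w^\top Qw\le-w_0^\top M'(x+\tau e_i)\,w_0\le0,$$

and Corollary 1 applies.

Let $\pi=\sum_{j\in I}\mathbb E\,y_iy_jv^\top P_jv\le\omega+\varepsilon$. By (3) and (8), $\|Q\|_\xi\le2\pi$. The form $\sum_jw_j^\top P_jw_j$ is positive semidefinite, so its seminorm $\|\cdot\|_\xi$ equals its average $\pi$. The triangle inequality gives $\|M_i\|_{y_iv}\le3\pi$, and $\varepsilon\to0$ proves (9).

For $i\in I$, we have $\tau A_i=M_i-M_0$. Hence (9) implies

$$\tau\omega_i\le\|M_i\|_{y_iv}+\|M_0\|_v\le6\omega.$$

Summing over $i$ gives $7N\omega\le6N\omega$, so $\omega=0$. Then $\|M_0\|_v=0$ by (9), which contradicts (8). □

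The points $x^a+\tau e_i$ lie outside the unit cube. To apply the theorem to formulations, we spread them over parallel copies of the lifted system.

**Corollary 2.** *Let $\mathcal C$ and the parameters be as in Theorem 1. Let $X\subseteq\{0,1\}^J$ be up-closed, where $J\supseteq[\tau+1]\times I$. Assume that*

$$\{h\}\times I(a)\in X\qquad\text{and}\qquad[\tau+1]\times\{i\in I:y_i(\beta)=1\}\notin X$$

*for all $h\in[\tau+1]$, all selections $a$, and all $\beta\in\Omega$. Then every roundable formulation of $X$ with at most $k$ additional variables has order greater than $\mu^{d/20}/(N+1)$.*

*Proof.* Let $M$ be such a formulation. For $x\in\mathbb R^I$, let $\Lambda x\in\mathbb R^J$ have the entry $x_i/(\tau+1)$ at every position $(h,i)$, and zeros elsewhere. We apply Theorem 1 to $M(\Lambda x,u)$.

The point $\Lambda x^a$ is an average of points of $X$, and $\Lambda x^a\le\Lambda(x^a+\tau e_i)\le\mathbf 1$. Since $X$ is up-closed, both points lie in $\operatorname{conv}X\subseteq R(M)$. This is assumption (1). If $0\le x\le\tau y(\beta)$, then $\Lambda x\in[0,1]^J$, and $\lceil\Lambda x\rceil$ is contained in a set that does not belong to $X$. Hence $\Lambda x\notin R(M)$, which is assumption (2). □

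## 7. Applications

Let $V$ be a set of $\nu$ nodes containing two distinct nodes $s$ and $t$. A *hyperarc* has a head $q\in V$ and a tail consisting of one or two other nodes. An *arc* is a hyperarc with a one-element tail. Given a set of hyperarcs, the *reachable* nodes form the smallest set that contains $s$ and that contains the head of a given hyperarc whenever it contains its tail. Let $\mathcal H_\nu$ be the family of sets of hyperarcs for which $t$ is reachable, and let $\mathcal P_\nu$ be the corresponding family of sets of arcs. Both are up-closed.

**7.1. Pebbling Designs.** Let $G$ be an acyclic digraph on $[n]$ with in-degrees at most two. In the *reversible pebble game*, one starts without pebbles. A move places or removes a pebble on a node all of whose predecessors carry pebbles. The design in the next proof is known, see de Rezende et al. [8] and, for paths, [4].

**Proposition 4.** *Let $\nu$ be sufficiently large, $k=\lfloor\nu^{1/120}\rfloor$, and $k/2\le n\le k$. Let $\ell\ge22$, and suppose that node $n$ of $G$ cannot be pebbled with at most $\ell$ pebbles present at any time. Then every roundable formulation of $\mathcal H_\nu$ with at most $k$ additional variables has order at least $\nu^{(\ell-2)/100-1}$. If all in-degrees of $G$ are at most one, the same holds for $\mathcal P_\nu$.*

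*Proof.* Let $g_S=\prod_{l\in S}(1+z_l)/2$, and let $\operatorname{pred}(l)$ be the set of predecessors of $l$. Consider the system with the violation functions

$$f_l=g_{\operatorname{pred}(l)}-g_{\operatorname{pred}(l)\cup\{l\}}\quad(l\in[n]),\qquad f_{n+1}=g_{\{n\}}.$$

It requires $z_l=1$ if all predecessors of $l$ have value $1$, and it requires $z_n=-1$.

The $g_S$ form a basis of the functions on $\{\pm1\}^n$. We can therefore define $\psi$ by $\mathbb E\,\psi g_S=1$ if the configuration $S$ can be reached with at most $\ell$ pebbles, and $\mathbb E\,\psi g_S=0$ otherwise. Then $\hat\psi(\emptyset)=1$, and expanding $\chi_S=\prod_{l\in S}(2g_{\{l\}}-1)$ shows $|\hat\psi(S)|\le3^{|S|}$.

If $|S|\le\ell-3$, the configurations $S\cup\operatorname{pred}(l)$ and $S\cup\operatorname{pred}(l)\cup\{l\}$ have at most $\ell$ pebbles, and they coincide or differ by a move. Hence $\mathbb E\,\psi g_Sf_l=0$. Also $\mathbb E\,\psi g_Sf_{n+1}=0$, because node $n$ cannot be pebbled. Thus, $\psi$ is a design of degree $d=\ell-2$. Since $n$ pebbles always suffice, we have $20\le d\le n$.

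The parameters of Theorem 1 satisfy $\mu\ge(k+1)^{24}\ge\nu^{1/5}$, $m=O(k^{27})$, and $N\le(n+1)m^3=O(k^{82})$. Hence $(\tau+1)nm=O(k^{110})\le\nu-2$, and we can regard $[\tau+1]\times[n]\times[m]$ as a subset of $V\setminus\{s,t\}$. We identify the elements of $[\tau+1]\times I$ with distinct hyperarcs:

- For $l\in[n]$, the element $(h,(l,\alpha))$ has head $(h,l,\alpha_l)$. Its tail is $\{(h,l',\alpha_{l'}):l'\in\operatorname{pred}(l)\}$, or $\{s\}$ if $l$ has no predecessor.
- The element $(h,(n+1,\alpha))$ is the arc from $(h,n,\alpha_n)$ to $t$.

If all in-degrees are at most one, only arcs occur.

The set $\{h\}\times I(a)$ reaches all nodes $(h,l,a_l)$ in topological order, and then $t$. The hyperarcs $(h,i)$ with $y_i(\beta)=1$ reach no node outside $\{s\}\cup\{(h,l,j):\beta_{l,j}=1\}$. Corollary 2 and $N+1\le\nu$ now give the claim. □

**7.2. Directed Reachability.** We can now answer the question from the introduction.

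**Theorem 2.**

1. *The set $\mathcal P_\nu$ has a formulation of order $\nu^2$ without additional variables, whose coefficients are rational numbers of polynomial encoding length.*
2. *Every roundable formulation of $\mathcal P_\nu$ with at most $\nu^{1/120}$ additional variables has order $\nu^{\Omega(\log\nu)}$.*
3. *The set $\mathcal P_\nu$ has a lock-free formulation of order $\nu^{O(\log\nu)}$ without additional variables.*

*Proof.* (1) Let $E$ be the set of all $\nu(\nu-1)$ arcs, and let $\delta^-(q)$ be the set of arcs with head $q$. For $w\in\mathbb R^{V\cup E}$, let

$$\rho(x,w)=\sum_{e=(p,q)\in E}\Big((1-x_e)w_e^2+x_e(w_e-w_p)^2\Big)+\sum_{q\ne s}\Big(w_q-\frac1{2\nu}\sum_{e\in\delta^-(q)}w_e\Big)^2.$$

Define $M(x)\in S_{\nu^2}$, which is affine in $x$, by

$$w^\top M(x)w=18\rho(x,w)+2w_t^2-(2\nu)^{-2\nu}w_s^2.$$

Let $x$ be binary. Then the summand for $e=(p,q)$ equals $(w_e-x_ew_p)^2$. Let $B\in\mathbb R^{V\times V}$ have the entries $B_{qp}=x_{(p,q)}/(2\nu)$ for all arcs $(p,q)$ with $q\neq s$, and zeros elsewhere. Its row sums are at most $\frac12$. The vector $\pi=(\mathrm{Id}-B)^{-1}e_s=\sum_{j\ge0}B^je_s$ has $\pi_s=1$. Moreover, $\pi_t\ge(2\nu)^{-\nu}$ if $x\in\mathcal P_\nu$, and $\pi_t=0$ otherwise.

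If $x\notin\mathcal P_\nu$, take $w_V=\pi$ and $w_{(p,q)}=x_{(p,q)}\pi_p$. Then $\rho=0$ and $w^\top M(x)w<0$.

If $x\in\mathcal P_\nu$, let $w$ be arbitrary. The entries of $(\mathrm{Id}-B)w_V-w_se_s$ have absolute value at most $\frac32\sqrt\rho$. Multiplying by $(\mathrm{Id}-B)^{-1}$ gives $|w_t-\pi_tw_s|\le3\sqrt\rho$. Hence $\pi_t^2w_s^2\le2w_t^2+18\rho$, and $M(x)\succeq0$.

(2) We use the known fact that $\ell$ pebbles do not suffice to reach node $2^\ell$ of the path $1\to2\to\cdots$, see Li and Vitányi [17]. For completeness, we give the induction, in which the case $\ell=0$ is trivial.

Let $h=2^{\ell-1}$, and split the path into the left part $[h]$ and the remaining right part. A sequence of moves restricts to a valid sequence on each part. Suppose that at some time the left part is empty and the right part is not. When the right part last became nonempty, node $h$ carried a pebble, and since then the left part has held at most $\ell-1$ pebbles. Reversing these moves reaches $h$ with $\ell-1$ pebbles, which is impossible. Thus, the right part never holds more than $\ell-1$ pebbles, and its $h$-th node is never reached.

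Now apply Proposition 4 to the path with $n=2^\ell$ nodes, where $\ell=\lfloor\log_2k\rfloor=\Theta(\log\nu)$.

(3) Repeated squaring, as in Savitch [22], gives a monotone Boolean formula for $\mathcal P_\nu$ with $\ell\le(2\nu)^{\lceil\log_2\nu\rceil}$ leaves, each labeled by some $x_e$ or by $1$. Replace conjunctions by series and disjunctions by parallel compositions. This gives a network with $\ell$ edges and at most $\ell+1$ nodes. Let $L(x)$ be its Laplacian with the labels as edge weights, and let $f$ be the difference of the unit vectors of its terminals. The constraint $L(x)\succeq\frac1\ell ff^\top$ is lock-free.

If the terminals are joined by a path of edges of weight $1$, the constraint holds by the Cauchy–Schwarz inequality along this path. Otherwise it is violated at the incidence vector of the component of one terminal. □

*Remark 2.*

1. For undirected reachability, the Laplacian constraint in part (3) can be applied to the graph itself. This gives a lock-free formulation of order $\nu$.
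2. The points $x^a+\tau e_i$ cannot be omitted from Theorem 1. For the path system, the unit $s$–$t$ flows in the lifted network are described by $O(N)$ linear inequalities in $x$. They include all $x^a$ and satisfy assumption (2).

**7.3. Directed Hypergraphs.** For hypergraphs, additional variables reduce the order of roundable formulations from exponential in a power of $\nu$ to polynomial.

**Theorem 3.**

1. *For sufficiently large $\nu$, every roundable formulation of $\mathcal H_\nu$ with at most $\nu^{1/120}$ additional variables has order at least $2^{\nu^{1/240}}$.*
2. *Both $\mathcal H_\nu$ and $\mathcal P_\nu$ have lock-free formulations with $O(\nu^4)$ additional variables and $O(\nu^4)$ linear inequalities.*

*Proof.* (1) The pyramid with $h$ layers has layers of $h,h-1,\dots,1$ nodes, and every node above the first layer has the two nodes below it as predecessors. Cook [6] proved that pebbling its apex requires at least $h$ pebbles, even if pebbles may be removed at will. Let $k=\lfloor\nu^{1/120}\rfloor$, and choose $h$ maximal with $n=h(h+1)/2\le k$. For large $\nu$, we have $n\ge k/2$ and $h\ge\nu^{1/240}$. Proposition 4 with $\ell=h-1$ gives the bound $\nu^{(h-3)/100-1}\ge2^{\nu^{1/240}}$.

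(2) We use the standard simulation of a monotone circuit by a linear program, compare [7]. Introduce variables $u_{q,j}$ for $q\in V$, $0\le j\le\nu$, and $u_{e,j}$ for hyperarcs $e$ and $j\in[\nu]$. Require $u_{t,\nu}\ge1$ and, for all $j\in[\nu]$,

$$\begin{aligned}
&u_{e,j}\le x_e,\quad u_{e,j}\le u_{p,j-1}&&\text{for all }e\text{ and all }p\text{ in the tail of }e,\\
&u_{q,0}\le0,\quad u_{q,j}\le\sum_{e\text{ with head }q}u_{e,j}&&\text{for all }q\ne s.
\end{aligned}$$

Let $x$ be binary. By induction on $j$, every unreachable node $q$ has $u_{q,j}\le0$. Conversely, if $t$ is reachable, let $u_{q,j}$ indicate whether $q$ is reached within $j$ rounds, and choose each $u_{e,j}$ as large as possible. This is feasible. The formulation is lock-free, since the $x_e$ occur only as upper bounds. Restricting it to arcs gives the statement for $\mathcal P_\nu$. □

## 8. Conclusions

For linear constraints in binary variables, an up-closed feasible set can always be made visible to the rounding locks of a solver at no cost. Theorem 2 shows that this does not extend to semidefinite constraints. No reformulation that keeps the order polynomial and adds at most $\nu^{1/120}$ variables can make rounding up safe for directed reachability, regardless of the time spent on finding it. By Proposition 1, every such formulation has an infinite integrality gap for large $\nu$. For both sets considered here, the obstacle disappears once sufficiently many continuous variables are added.

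We have not optimized the exponent $1/120$. A flow formulation of $\mathcal P_\nu$ uses fewer than $\nu^2$ additional variables, and it would be interesting to know how many are needed for a roundable formulation of polynomial order. We also leave open whether, without additional variables, an up-closed set can have a formulation of polynomial order while all its roundable formulations have order exponential in a power of the dimension. Bipartite graphs that contain a perfect matching are a natural candidate.
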